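# Between Harmonic and Lagrange Coding: The Cost of Privately Computing Several Weighted Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polynomial $g$ of degree $d$, Harmonic Coding obtains $g(X_1)+\dots+g(X_K)$ from $(d-1)K+2$ workers, none of whom learns anything about the data. Lagrange Coded Computing obtains all $K$ terms from $dK+1$ workers. We ask what it costs to obtain $R$ prescribed weighted sums of these terms. We consider linear schemes with scalar coefficients, non-colluding workers, $d\ge2$, and a sufficiently large finite field of characteristic greater than $d$.

For any $R$ independent sums that together involve every input, the optimum exceeds $(d-1)K$ by at least $R+1$ and at most $dR$. The lower value is exact whenever the weights generate a generalized Reed–Solomon code. The upper value is exact, with high probability, for random weights when $R\ge3$ and $K\ge c_dR$, where $c_d$ is an explicit constant. For large $K$, one, two and three random sums therefore cost $2$, $3$ and $3d$ workers beyond $(d-1)K$. The converse for random weights rests on a structure theorem: any cheaper scheme would have an encoding matrix that is block diagonal up to a low-rank term.

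## I. Introduction

A learning algorithm often needs several aggregates of the same partial gradients. It may need the gradients of a few reweighted losses, or a short linear sketch of the per-sample gradients. In each case a master wants

$$
f_r=\sum_{k=1}^{K}A_{rk}\,g(X_k),\qquad r=1,\dots,R, \tag{1}
$$

where $g$ is a polynomial of degree $d$ and $A$ is a public $R\times K$ *demand matrix*. Each worker evaluates $g$ at one coded input and must learn nothing about the dataset.

The two extreme demands are understood. For the plain sum, Yu and Avestimehr [1] introduced Harmonic Coding and proved that its $(d-1)K+2$ workers are optimal. For $A=I_K$, Lagrange Coded Computing (LCC) [2] is optimal with $dK+1$ workers. Harmonic Coding saves $K-1$ workers because it never recovers the individual terms. Does this saving survive a request for a second sum, or a tenth? Running a separate code for each of two dense sums already costs more than LCC.

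We show that the saving survives, and that the price of further sums depends on the algebraic structure of the weights. A new scheme, *Parallel-Line Coding*, serves every demand matrix with $(d-1)K+dR$ workers. Reed–Solomon demands, such as the moments $\sum_k t_k^{r-1}g(X_k)$ for distinct $t_k$, need exactly $(d-1)K+R+1$ workers, and no demand of rank $R$ involving all inputs needs fewer. Our main result is that random demands do not admit this discount. For $R\ge3$ and $K\ge c_dR$, Parallel-Line Coding is exactly optimal for them with high probability. All optimality statements concern linear schemes over large fields of characteristic greater than $d$.

The idea of the scheme is to mask every input along the same random direction. With $d-1$ workers per input, the master learns $g(X_k)$ up to an error that is *affine* in $X_k$. A weighted sum of such errors is the error at a single averaged input, and $d$ more workers remove it. The converse shows that, for random weights, any scheme that tried to do better would itself have to use nearly this layout.

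**Related Work.** Demands of the form (1) are studied with uncoded data and without privacy in linearly separable computation [3]. Coded polynomial aggregation [4] treats one weighted sum of coded evaluations. For a single sum of matrix products, Secure MatDot [5] decodes with a dual Reed–Solomon word, an idea we use in Section IV-C. Makkonen's binary scheme [6, Sec. IV-A] masks all inputs with common keys and adds two correcting workers; it is a quadratic, single-sum precursor of Parallel-Line Coding.

The closest converses are [1] and Prakash's Singleton bound for transversal gates [7], both of which concern a single relation among degree-$d$ products. Lower bounds of this type follow from the growth of products of codes [8], [9], and our bound $(d-1)K+R+1$ is a count of the same kind. Such a count is met by Reed–Solomon demands, so it cannot give the bound for random ones. For that bound we use a boundary function in the spirit of Hamidoune's isoperimetric method, as adapted to linear spaces in [10], together with the splitting theorem of Lovitz and Petrov [9]. We know of no earlier determination of the optimum for dense demands with $1<R<K$.

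## II. Problem Formulation

Let $\mathbb F$ be a field with $q$ elements, and let $g:\mathbb V\to\mathbb U$ be a polynomial map of degree $d\ge2$ between vector spaces over $\mathbb F$. Throughout, the characteristic of $\mathbb F$ exceeds $d$, and $q$ is sufficiently large in terms of $K$ and $d$. The demand matrix $A\in\mathbb F^{R\times K}$ has rank $R$ and no zero column.

We use the linear schemes of [1]. Given inputs $X_1,\dots,X_K\in\mathbb V$ and any number of independent uniform keys $Z_j\in\mathbb V$, worker $i\in[N]$ stores

$$
\tilde X_i=\sum_k G_{ik}X_k+\sum_j H_{ij}Z_j
$$

and returns $g(\tilde X_i)$. The coefficients are scalars, and they may depend on $A$ and $g$. The scheme is *valid* if each $f_r$ equals a fixed scalar linear combination of the answers, for all inputs and keys. It is *data-private* if each $\tilde X_i$ is independent of the dataset, whatever the distribution of the dataset. Equivalently, every worker either has a nonzero key coefficient or stores the constant $0$.

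We write $N^*(A)$ for the least number of workers in a valid, data-private linear scheme. The results below hold for every $g$ of degree $d$.

## III. Main Results

We first bound the cost of an arbitrary demand.

**Theorem 1.** *For every demand matrix,*

$$
(d-1)K+R+1\ \le\ N^*(A)\ \le\ (d-1)K+\min\{dR,\ K+1\}.
$$

The lower bound is attained for all $K$ and $R$.

**Theorem 2.** *If $A_{rk}=v_kt_k^{r-1}$, where the $t_k$ are distinct and the $v_k$ are nonzero, then*

$$
N^*(A)=(d-1)K+R+1 .
$$

To describe the demands that attain the upper bound, let $R\ge3$ and put

$$
\mu=\begin{cases}2d,& R>2d,\\ d^2R^2,& 3\le R\le 2d.\end{cases}
$$

We call $A$ *scattered* if it has the following two properties.

- **(S1)** Any $R$ columns are linearly independent.
- **(S2)** Take any square matrix of order at most $\mu$ whose entries are linear forms in $R$ variables over $\mathbb F$. If its determinant is a nonzero polynomial, then that polynomial vanishes on at most $\mu^2R$ columns of $A$.

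**Theorem 3.** *Let $R\ge3$ and $K\ge84\mu^2d^2R$. Every scattered demand matrix satisfies*

$$
N^*(A)=(d-1)K+dR .
$$

*A uniformly random $R\times K$ matrix is scattered with probability $1-O(1/q)$, where the implied constant depends only on $K$ and $d$.*

*Remark 1.* The hypothesis on $K$ reads $K\ge336d^4R$ when $R>2d$, and $K\ge1344d^{10}R$ suffices in all cases. We have not optimized these constants. For fixed $d$, the number of sums may thus be a constant fraction of $K$. In this range the theorems determine the cheapest demand, the most expensive demand and the typical demand exactly.

*Remark 2.* A random matrix with one or two rows has the form in Theorem 2 with probability $1-O(1/q)$. For random weights and $K\ge1344d^{10}R$, we therefore have with high probability

$$
N^*(A)-(d-1)K=\begin{cases}2,&R=1,\\ 3,&R=2,\\ dR,&R\ge3.\end{cases}
$$

The jump has a geometric source. The columns of $A$ are points in a projective space of dimension $R-1$, and Theorem 2 uses a low-degree curve through them. For $R=2$ the whole space is such a curve. For $R\ge3$, many random points lie on none.

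*Remark 3.* The matrices in Theorems 2 and 3 both generate MDS codes, yet their costs differ by $(d-1)R-1$. So the cost is not determined by the ranks of the sets of columns of $A$.

## IV. Achievability Schemes

LCC recovers every $g(X_k)$ with $dK+1$ workers [2], which gives one of the two upper bounds in Theorem 1. We now give the other, and then the scheme for Theorem 2. Both schemes use a single key $Z$.

### A. Example for $\deg g=2$

Suppose that the characteristic exceeds $3$ and that every row of $A$ sums to $1$. Let $g_2$ be the quadratic part of $g$. Then

$$
g(X+tZ)=g(X)+t\Lambda(X)+t^2g_2(Z),
$$

where $\Lambda$ depends on $Z$ and is affine in $X$.

Give $X_k+Z$ to worker $k$, and put $Y_r=\sum_kA_{rk}X_k$. Since $\Lambda$ is affine,

$$
\sum_kA_{rk}\,g(X_k+Z)=f_r+\Lambda(Y_r)+g_2(Z).
$$

Two more workers, storing $Y_r+2Z$ and $Y_r-Z$, supply the unwanted part:

$$
f_r=\sum_kA_{rk}\,g(X_k+Z)-\tfrac13\big(g(Y_r+2Z)-g(Y_r-Z)\big).
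$$

Three such sums over $100$ inputs thus take $106$ workers, where LCC takes $201$.

### B. General Scheme

Let $g_d$ be the homogeneous part of $g$ of degree $d$. As a polynomial in $t$,

$$
g(X+tZ)=g_d(Z)\,t^d+\Lambda(X)\,t^{d-1}+\cdots,
$$

and $\Lambda$ is again affine in $X$. The divided difference at distinct nodes $b_1,\dots,b_d$ annihilates all lower powers of $t$, so

$$
\sum_{j=1}^d\frac{g(X+b_jZ)}{\prod_{l\ne j}(b_j-b_l)}=\Lambda(X)+(b_1+\dots+b_d)\,g_d(Z). \tag{2}
$$

Fix distinct nonzero $\beta_1,\dots,\beta_{d-1}$ with sum $1$, and distinct nonzero $\gamma_1,\dots,\gamma_d$ with sum $1$. Choose nonzero $\theta_1,\dots,\theta_K$ such that all of

$$
\sigma_r=\sum_kA_{rk}\theta_k^{d-1},\qquad \tau_r=\sum_kA_{rk}\theta_k^{d}
$$

are nonzero. This is possible because each is a nonzero polynomial in the $\theta_k$ and $q$ is large. Put $Y_r=\sigma_r^{-1}\sum_kA_{rk}\theta_k^{d-1}X_k$. Parallel-Line Coding uses two kinds of groups.

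- For each input $k$, a group of $d-1$ workers stores $X_k+\theta_k\beta_jZ$, for $j\in[d-1]$.
- For each sum $r$, a group of $d$ workers stores $Y_r+(\tau_r/\sigma_r)\gamma_jZ$, for $j\in[d]$.

There are $(d-1)K+dR$ workers. Each has a nonzero key coefficient, so the scheme is data-private.

To decode, apply (2) at $X_k$ with the nodes $0,\theta_k\beta_1,\dots,\theta_k\beta_{d-1}$. With $\pi=\prod_j(-\beta_j)$, this gives

$$
g(X_k)=U_k+\pi\theta_k^{d-1}\big(\Lambda(X_k)+\theta_kg_d(Z)\big),
$$

where $U_k$ is a fixed linear combination of the answers of group $k$. Since $\Lambda$ is affine,

$$
f_r=\sum_kA_{rk}U_k+\pi\sigma_r\Big(\Lambda(Y_r)+\frac{\tau_r}{\sigma_r}\,g_d(Z)\Big).
$$

By (2), the last bracket is a linear combination of the answers of the group for sum $r$. Hence the scheme is valid.

### C. Reed–Solomon Demands

Let $A$ be as in Theorem 2, and let $N=(d-1)K+R+1$. Put $P(t)=\prod_k(t-t_k)$. We choose distinct points $b_1,\dots,b_N$ outside $\{t_k\}$ so that, with $Q(t)=\prod_i(t-b_i)$,

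$$
v_kP'(t_k)Q(t_k)=h_k^d\quad\text{for some }h_k\in\mathbb F\setminus\{0\},\qquad k\in[K]. \tag{3}
$$

To do so, fix $b_2,\dots,b_N$. Then (3) prescribes the value of $\chi(t_k-b_1)$ for every $k$, where $\chi$ is a multiplicative character of order $e=\gcd(d,q-1)$. If $e=1$, there is no constraint.

Otherwise we use Weil's bound [11, Thm. 5.41]: $|\sum_x\chi(F(x))|\le(m-1)\sqrt q$ whenever $F$ has $m$ distinct roots and is not a constant times an $e$-th power. Expanding the indicator of the $K$ conditions in powers of $\chi$ shows that they have $q/e^K+O(K\sqrt q)$ solutions. So a suitable $b_1$ exists for large $q$.

Choose a polynomial $h$ of degree at most $K$ with $h(t_k)=h_k$ for all $k$ and $h(b_i)\ne0$ for all $i$. The second requirement can be met by adding a scalar multiple of $P$. Let $L_k$ be the Lagrange basis polynomials for the nodes $t_k$, and set

$$
u(t)=P(t)Z+\sum_kh_kL_k(t)X_k,\qquad \tilde X_i=\frac{u(b_i)}{h(b_i)}.
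$$

Every key coefficient is nonzero, so the scheme is data-private.

The function $w(t)=h(t)^d\,g\big(u(t)/h(t)\big)$ is a polynomial of degree at most $dK$. For $r\le R$, the polynomial $t^{r-1}w(t)$ has degree at most $K+N-2$. Its divided difference at the $K+N$ roots of $PQ$ therefore vanishes:

$$
\sum_k\frac{t_k^{r-1}h_k^d}{P'(t_k)Q(t_k)}\,g(X_k)+\sum_i\frac{b_i^{r-1}h(b_i)^d}{P(b_i)Q'(b_i)}\,g(\tilde X_i)=0 .
$$

By (3), the first sum is $f_r$. Hence the scheme is valid, and Theorem 2 follows from the lower bound in Theorem 1.

## V. Converse

Products of vectors are taken coordinatewise. The product of two linear codes is the span of the products of their words, and $C^j$ is the $j$-fold product of $C$, with $C^0=\mathbb F\mathbf 1$. We write $C|_T$ for the restriction of $C$ to a set $T$ of coordinates.

### A. The Bound for Every Demand

Take an optimal scheme, so that $N\le dK+1$. Discard any worker that stores $0$ or whose answer is never used. It suffices to bound the number of those that remain, and we now call this number $N$. Let $D$ index the inputs, let $W$ index the remaining workers, and put $S=D\sqcup W$ and $n=K+N$.

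Run the encoder on scalar inputs and scalar keys. The lists of input values and stored values form a linear code $C\subseteq\mathbb F^S$, with $C|_D=\mathbb F^D$. Every worker has a nonzero key coefficient and $q>n$. Hence some $z\in C$ is zero on $D$ and nowhere zero on $W$.

For $k\in D$, let $\alpha_k\in\mathbb F^R$ be column $k$ of $A$. For $i\in W$, let $-\alpha_i$ be the vector of decoding coefficients of worker $i$. Choose $v\in\mathbb V$ with $g_d(v)\ne0$, and take all inputs and keys to be scalar multiples of $tv$. Comparing coefficients of $t^d$ in the validity condition gives $\sum_s\alpha_sc_s^d=0$ for all $c\in C$. Discarded workers contribute nothing to this identity. Since $d!\neq0$ in $\mathbb F$, polarization gives

$$
\sum_{s\in S}\alpha_sx_s=0\qquad\text{for all }x\in C^d. \tag{4}
$$

In particular, $W$ is nonempty.

Choose $\xi_0\in\mathbb F^R$ such that $\omega_s=\xi_0\cdot\alpha_s$ is nonzero for all $s$, and replace each $\alpha_s$ by $\alpha_s/\omega_s$. This preserves (S1) and (S2), and proportional vectors $\alpha_s$ become equal. Define

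$$
\mathcal A=\{(\xi\cdot\alpha_s)_{s\in S}:\xi\in\mathbb F^R\},\qquad \langle x,y\rangle=\sum_s\omega_sx_sy_s .
$$

The code $\mathcal A$ has dimension $R$ and contains $\mathbf 1$. The form is nondegenerate, and (4) becomes

$$
\langle a,x\rangle=0\qquad\text{for all }a\in\mathcal A,\ x\in C^d. \tag{5}
$$

Let $1\le j\le d-1$. No nonzero $x\in C^j$ is supported on $D$. Indeed, if $x_k\ne0$, take $c\in C$ whose restriction to $D$ is the $k$-th unit vector. Then $xc^{d-j}\in C^d$ has weight one, contradicting (5) with $a=\mathbf 1$.

It follows that multiplication by $z$ is injective on $C^j$. Its image vanishes on $D$, while $C^{j+1}|_D=\mathbb F^D$. Thus $\dim C^{j+1}\ge\dim C^j+K$. Since $\dim C\ge K+1$, we obtain

$$
\dim C^j\ge jK+1,\qquad 1\le j\le d. \tag{6}
$$

By (5), $n\ge\dim C^d+R\ge dK+R+1$. This completes the proof of Theorem 1.

### B. The Bound for Scattered Demands

Assume the hypotheses of Theorem 3 and suppose, for a contradiction, that

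$$
n<dK+dR. \tag{7}
$$

By (5), the code $\mathcal AC$ is orthogonal to $C^{d-1}$. So (6) and (7) give

$$
\dim C\le\dim\mathcal AC<K+dR. \tag{8}
$$

Define the *class* of an input $k$ to be $S_k=\{s\in S:\alpha_s=\alpha_k\}$. By (S1), the classes are disjoint, and $k$ is the only input in $S_k$. Put $\rho=4\mu^2dR$.

The key lemma says that, up to a low-rank term, each worker depends only on the input in its own class. It is proved in Appendix B.

**Lemma 1.** *There are a subcode $C_1\subseteq C$ and vectors $\epsilon_k$, supported on $S_k$ and equal to $1$ at $k$, such that $\dim C_1\ge K-4\rho$ and every $c\in C_1$ equals $\sum_{k\in D}c_k\epsilon_k$.*

We also need a published result. A finite family of nonzero vectors is *connected* if it has no partition into two nonempty parts whose spans form a direct sum. Every such family splits into connected components whose spans form a direct sum.

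**Lemma 2** (Lovitz and Petrov [9, Thm. 4]). *Over any field, let $x_{s,1}\otimes\dots\otimes x_{s,d}$, for $s\in T$, be a connected family of at least two nonzero tensors, where $d\ge2$. Let $m_j=\dim\operatorname{span}\{x_{s,j}:s\in T\}$. Then the family spans a space of dimension at least $1+\sum_j(m_j-1)$.*

**Step 1: Most classes consist of $d$ collinear points.** For $x\in C^{d-2}$, put $\psi_k(x)=\langle\epsilon_k^2,x\rangle$. By (5) and Lemma 1,

$$
\sum_kc_kc'_k\,\psi_k(x)=0\qquad\text{for all }c,c'\in C_1 .
$$

Since $q>K$, we can choose $x$ at which every nonzero functional $\psi_k$ is nonzero. The display then says that a diagonal bilinear form on $\mathbb F^D$ vanishes on a subspace of codimension at most $4\rho$. Such a form has rank at most $8\rho$, so at most $8\rho$ of the $\psi_k$ are nonzero. Also, at most $4\rho$ input coordinates vanish identically on $C_1$.

Call the other inputs *regular*. There are at least $K-12\rho$ of them, and each satisfies $\psi_k=0$ and $\epsilon_k\in C|_{S_k}$.

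For any input $k$ and worker $i$, some $c\in C$ has $c_k=1$ and $c_i=0$, because we may add a multiple of $z$. Hence:

> $(*)$ For any input $k$ and any set of at most $j$ workers, some product of $j$ words of $C$ equals $1$ at $k$ and vanishes at those workers.

Let $k$ be regular. If $|S_k|<d$, then $(*)$ gives $x\in C^{d-2}$ with $\psi_k(x)=\omega_k\ne0$, which is impossible. So $|S_k|\ge d$.

If $|S_k|=d$, then $\dim C|_{S_k}=2$. Otherwise a single word would equal $1$ at $k$ and vanish at two workers of $S_k$. Then $d-2$ factors would again suffice to vanish at all $d-1$ workers, giving the same contradiction.

Let $\Gamma$ be the set of regular inputs with $|S_k|=d$. By (7), at most $12d\rho+dR$ regular classes are larger. Hence

$$
|\Gamma|\ge K-12(d+1)\rho-dR .
$$

For $k\in\Gamma$, the vectors $\epsilon_k$ and $z|_{S_k}$ form a basis of $C|_{S_k}$. We may therefore write

$$
c|_{S_k}=c_k\epsilon_k+p_k(c)\,z|_{S_k},\qquad c\in C. \tag{9}
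$$

This defines a linear map $p:C\to\mathbb F^\Gamma$. Let $C'$ be its kernel and $\mathcal P$ its image.

Since $C_1\subseteq C'$, (8) gives $\dim\mathcal P\le dR+4\rho$. Our hypothesis on $K$ says that $K\ge21d\rho$, which is at least $(12d+16)\rho+(2d+1)R$. Therefore $|\Gamma|\ge\dim\mathcal P+R-1$. We claim that

$$
\dim\big(\mathcal A|_\Gamma\,\mathcal P\big)\ge\dim\mathcal P+R-1. \tag{10}
$$

This is a standard fact about MDS codes [12], and we include the proof. Take an information set $E$ of $\mathcal P$ and a set $E'$ of $R-1$ further coordinates in $\Gamma$. For $k\in E$, take the word of $\mathcal P$ that restricts to the $k$-th unit vector on $E$. By (S1), we can multiply it by a word of $\mathcal A$ that equals $1$ at $k$ and vanishes on $E'$. The product restricts to the $k$-th unit vector on $E\cup E'$. Moreover $\mathbf 1=p(z)\in\mathcal P$, and $\mathcal A$ takes all values on $E'$. So the product code takes all values on $E\cup E'$, which proves (10).

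Finally, for $k\in\Gamma$ put $\eta_k=\langle\epsilon_k,z^{d-1}\rangle$. We claim that $\eta_k\ne0$. By $(*)$, some product $x$ of $d-1$ words has $\langle\epsilon_k,x\rangle=\omega_k\neq 0$. Expand each factor of $x$ by (9). Every term that uses $\epsilon_k$ from one of the factors contributes zero, because $\psi_k=0$. So $\langle\epsilon_k,x\rangle$ is a multiple of $\eta_k$, and the claim follows.

**Step 2: The remaining coordinates cost $d$ per dimension.** Let $S'=S\setminus\bigcup_{k\in\Gamma}S_k$. Take $a\in\mathcal A$, $c,c'\in C'$ and $x\in C^{d-2}$. For $k\in\Gamma$, the class $S_k$ contributes $a_kc_kc'_k\psi_k(x)=0$ to $\langle a,cc'x\rangle$. Hence

$$
\sum_{s\in S'}\omega_sa_s\,c_sc'_sx_s=0. \tag{11}
$$

Let $\ell_s$ be the $s$-th coordinate functional on $C$, and let $\ell'_s$ be its restriction to $C'$. Split the tensors

$$
\ell'_s\otimes\ell'_s\otimes\ell_s^{\otimes(d-2)},\qquad s\in S',\ \ell'_s\ne0,
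$$

into connected components. Equation (11) is a linear relation among these tensors, so it holds on each component $T$ separately. Taking $a=\mathbf 1$ shows that each component is linearly dependent. Lemma 2 then gives

$$
|T|\ge2\big(\dim C'|_T-1\big)+(d-2)\big(\dim C|_T-1\big)+2. \tag{12}
$$

Call $T$ *closed* if $C'|_T=C|_T$. If $T$ is not closed, then $\dim C|_T\ge\dim C'|_T+1$, and (12) gives

$$
|T|\ge d\dim C'|_T. \tag{13}
$$

If $T$ is closed, then (11) on $T$ says that (5) holds with the sum restricted to $T$. In particular, $T$ contains a worker, since $C^d|_D=\mathbb F^D$. Thus $z|_T\neq0$, and $\dim C|_T\ge|T\cap D|+1$. Now (12) gives $|T|\ge d\,|T\cap D|$.

Let $T_0$ be the union of the closed components, and put

$$
\bar S=S\setminus T_0,\qquad \bar S'=S'\setminus T_0,\qquad \bar K=|D\cap\bar S|.
$$

Then (5) still holds with the sum restricted to $\bar S$. Summing the two bounds over the components gives

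$$
|T_0|\ge d(K-\bar K),\qquad |\bar S'|\ge d\dim C'|_{\bar S'}. \tag{14}
$$

**Step 3: The remaining coordinates carry $R$ extra dimensions.** The set $\bar S$ contains workers, so $\dim C|_{\bar S}\ge\bar K+1$. The map $p$ depends only on coordinates in $\bar S$. Hence

$$
\dim C'|_{\bar S}\ge\bar K+1-\dim\mathcal P. \tag{15}
$$

Suppose that $c\in C'$ vanishes on $\bar S'$. Take $a\in\mathcal A$ and $c'\in C$, and apply (5) on $\bar S$ to the product $cc'z^{d-2}$. By (9) and $\psi_k=0$, this gives

$$
\sum_{k\in\Gamma}(c_k\eta_k)\,a_k\,p_k(c')=0 .
$$

So the vector $(c_k\eta_k)_{k\in\Gamma}$ lies in the dual of $\mathcal A|_\Gamma\,\mathcal P$. Because every $\eta_k$ is nonzero, this vector determines $c|_{\bar S}$. By (10), the restriction map $C'|_{\bar S}\to C'|_{\bar S'}$ therefore has a kernel of dimension at most $|\Gamma|-\dim\mathcal P-R+1$. Subtracting this from (15) gives

$$
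\dim C'|_{\bar S'}\ge\bar K+R-|\Gamma| .
$$

Together with (14), we obtain

$$
n=|T_0|+d|\Gamma|+|\bar S'|\ \ge\ d(K-\bar K)+d|\Gamma|+d(\bar K+R-|\Gamma|)=dK+dR .
$$

This contradicts (7). The matching upper bound is in Theorem 1, and the statement about random matrices is proved in Appendix A. This completes the proof of Theorem 3.

## VI. Conclusion

The saving of Harmonic Coding over LCC persists when the master wants several sums. Under the assumptions of Section II, each further Reed–Solomon sum costs one worker. Random sums cost $d$ workers each, provided that there are at least three of them and $K\ge84\mu^2d^2R$. We close with two comments on the hypotheses.

### A. Small Characteristic

Both schemes work over sufficiently large fields of any characteristic. The converse uses the characteristic only to derive (4). For $g(x)=x_1\cdots x_d$, equation (4) follows directly, by encoding $d$ arbitrary words of $C$ in the $d$ coordinates. So all three theorems hold in every characteristic for this $g$. They also hold for universal schemes, which must serve every polynomial of degree $d$.

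### B. Many Random Sums

We have not determined the cost of random demands when $R\ge3$ and $K<84\mu^2d^2R$. Parallel-Line Coding stops improving on LCC near $R=K/d$. We conjecture that this is the true transition: for fixed $d$, random demands should cost $(d-1)K+\min\{dR,K\}-o(K)$ for all $R$. The constants lost in Lemma 1 and Step 1 prevent our argument from reaching that point.

## Appendix A: Random Demands Are Scattered

Property (S1) fails with probability at most $\binom KR R/q$.

Property (S2) is a hitting-set condition, which we verify by a parameter count in the style of [13]. There are at most $\mu q^{\mu^2R}$ matrices of linear forms of order at most $\mu$. A nonzero determinant has degree at most $\mu$, so it vanishes at a uniform column with probability at most $\mu/q$. With $m=\mu^2R+1$, property (S2) therefore fails with probability at most

$$
\mu\,q^{m-1}\binom Km\Big(\frac\mu q\Big)^{m}=O(1/q).
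$$

## Appendix B: Proof of Lemma 1

For a code $B$ on a subset of $S$, define its *boundary*

$$
\partial B=\dim\mathcal AB-\dim B,
$$

where $\mathcal A$ is restricted to the same coordinates. Since $\mathbf 1\in\mathcal A$, we have $\partial B\ge0$.

Write $B[T]$ for the subcode of words supported in $T$, and $T^c$ for the other coordinates of $B$. Restricting $\mathcal AB$ to $T^c$ has image $\mathcal A(B|_{T^c})$, and its kernel contains $\mathcal A\,B[T]$. Hence

$$
\partial B\ge\partial(B[T])+\partial(B|_{T^c}). \tag{16}
$$

In particular, neither shortening nor puncturing increases the boundary.

Let $C_0\subseteq C$ be the subcode obtained by setting all keys to zero. It is the graph of the encoding matrix $G$, and it has dimension $K$. By (8), $\partial C_0<dR$.

The proof has three parts. A small boundary forces a sparse word. Removing sparse words one at a time bounds the rank of the blocks of $G$ that connect different classes. Finally, one low-rank correction clears all such blocks.

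**Lemma 3.** *Let $B$ be a code of dimension $\mu$ on a subset of $D$, with $\partial B<dR$. Then $B$ has a nonzero word of weight at most $\mu^2R$.*

*Proof.* Let $e_1,\dots,e_R$ be the unit vectors of $\mathbb Z^R$. We first show that every set $\Omega\subset\mathbb Z^R$ of size $\mu$ satisfies

$$
|\Omega+\{e_1,\dots,e_R\}|\ge\mu+dR. \tag{17}
$$

Suppose that $R>2d$, so that $\mu=2d$. Two distinct translates of $\{e_1,\dots,e_R\}$ share at most one point. The left side of (17) is thus at least $2dR-d(2d-1)$, which is at least $2d+dR$.

Suppose that $3\le R\le2d$, so that $\mu=d^2R^2$. For $j=2,3$, let $m_j$ be the number of lines of direction $e_j-e_1$ that meet $\Omega$. Then $|\Omega+\{e_1,e_j\}|\ge\mu+m_j$. A point is determined by its two lines, so $\mu\le m_2m_3$. One of $m_2,m_3$ is therefore at least $dR$, and (17) follows.

Now fix a basis $\zeta_1,\dots,\zeta_\mu$ of $B$. Let $\mathcal H$ be the space of linear forms in the variables $\xi=(\xi_1,\dots,\xi_R)$. Let $\mathcal N$ be the kernel of the surjection

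$$
\mathcal H^\mu\to\mathcal AB,\qquad (h_j)_j\mapsto\Big(\sum_jh_j(\alpha_k)\,\zeta_j(k)\Big)_k .
$$

Then $\dim\mathcal H^\mu/\mathcal N<\mu+dR$. Let $\mathbb E=\mathbb F(\xi)$ be the field of rational functions, and let $\mathbb E\mathcal N\subseteq\mathbb E^\mu$ be the $\mathbb E$-span of $\mathcal N$.

We claim that $\mathbb E\mathcal N$ contains a nonzero vector of $\mathbb F^\mu$. Suppose not. Since $\mathbb F^\mu$ is finite and $\mathbb E$ is infinite, some $\mathbb E$-linear functional on $\mathbb E^\mu$ vanishes on $\mathcal N$ and is injective on $\mathbb F^\mu$. After clearing denominators, it maps $\mathbb F^\mu$ onto a $\mu$-dimensional space $M$ of polynomials.

The space $\mathcal HM$ is a quotient of $\mathcal H^\mu/\mathcal N$, so $\dim\mathcal HM<\mu+dR$. On the other hand, fix a monomial order and let $\Omega$ be the set of the $\mu$ leading exponents of $M$. Every element of $\Omega+\{e_1,\dots,e_R\}$ is a leading exponent of $\mathcal HM$. This contradicts (17) and proves the claim.

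Take a nonzero $y\in\mathbb F^\mu\cap\mathbb E\mathcal N$. Choose an $\mathbb E$-basis $\nu_1,\dots,\nu_m\in\mathcal N$ of $\mathbb E\mathcal N$, and a nonzero $m\times m$ minor $\Delta$ of these vectors. By Cramer's rule,

$$
\Delta(\xi)\,y=\sum_lF_l(\xi)\,\nu_l(\xi)
$$

for some polynomials $F_l$. Evaluate at $\xi=\alpha_k$ and take the dot product with $(\zeta_j(k))_j$. The right side vanishes by the definition of $\mathcal N$, so

$$
\Delta(\alpha_k)\sum_jy_j\zeta_j(k)=0 .
$$

The nonzero word $\sum_jy_j\zeta_j$ is thus supported on columns at which $\Delta$ vanishes. By (S2), there are at most $\mu^2R$ of these. ∎

Call a pair $I\subseteq W$, $J\subseteq D$ *crossing* if $\alpha_i\ne\alpha_k$ for all $i\in I$ and $k\in J$. Write $G_{IJ}$ for the corresponding submatrix of $G$.

**Lemma 4.** *If $(I,J)$ is crossing, then $\operatorname{rank}G_{IJ}\le\rho$.*

*Proof.* For a code $B$ on $I\cup J$, consider the connectivity function of matroid theory,

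$$
\lambda(B)=\dim B-\dim B[I]-\dim B[J]=\dim B|_I+\dim B|_J-\dim B .
$$

We prove by induction on $|I|+|J|$, over all crossing pairs, that

$$
\partial B<dR\quad\Longrightarrow\quad\lambda(B)\le4\mu^2\,\partial B. \tag{18}
$$

This implies the lemma. The graph of $G_{IJ}$ arises from $C_0$ by shortening and puncturing, so its boundary is less than $dR$. Its connectivity is $\operatorname{rank}G_{IJ}$.

There is nothing to prove if $\lambda(B)=0$. If $B[J]\ne0$, shorten at a coordinate in the support of $B[J]$. This preserves $\lambda$, so induction applies. The same holds if $B[I]\neq0$. We may thus assume that $B[I]=B[J]=0$, so that $\lambda(B)=\dim B$.

If $|I|>\dim B$, puncture a coordinate of $I$ outside an information set of $B|_I$. This also preserves $\lambda$, and the same holds for $J$. So we may assume that $B$ is the graph of a nonsingular square matrix.

Then $B$ has a nonzero word with at most $\mu$ nonzero entries in $I$ and at most $\mu^2R$ in $J$. This is trivial if $\dim B\le\mu$. Otherwise, shorten on all but $\mu$ coordinates of $I$, puncture those $\mu$ coordinates, and apply Lemma 3.

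Let $T$ be a minimal support of a nonzero word within the support of that word. Then $B[T]$ has dimension one, and $T$ meets both $I$ and $J$. Put $m=\min\{|T\cap J|,R\}$. The vectors $\alpha_s$, for $s\in T$, have rank at least $2$ because the pair is crossing, and rank at least $m$ by (S1). Hence

$$
\partial(B[T])=\operatorname{rank}\{\alpha_s:s\in T\}-1\ge\max\{1,m-1\}\ge m/2 .
$$

Also,

$$
|T|\le\mu+\mu^2m\le2\mu^2m\le4\mu^2\,\partial(B[T]).
$$

Puncturing one coordinate lowers $\lambda$ by at most one. By induction and (16),

$$
\lambda(B)\le|T|+\lambda(B|_{T^c})\le4\mu^2\big(\partial(B[T])+\partial(B|_{T^c})\big)\le4\mu^2\,\partial B .
$$

This proves (18). ∎

*Proof of Lemma 1.* We use a maximal-minor argument, similar to one used for off-diagonal rank in [14]. Choose a crossing pair $(I,J)$, possibly empty, for which $G_{IJ}$ is square, nonsingular and of the largest possible order. By Lemma 4, $|I|=|J|\le\rho$. Put

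$$
J'=\{k\in D:S_k\cap I\ne\emptyset\},\qquad I'=W\cap\bigcup_{k\in J}S_k .
$$

Let $C_1$ consist of the words of $C_0$ that vanish on $I\cup J\cup J'\cup I'$.

Vanishing on $I\cup J\cup J'$ imposes at most $3\rho$ linear conditions. For a word that vanishes on $J$, the values on $I'$ are given by the submatrix $G_{I',D\setminus J}$. This pair is crossing, so vanishing on $I'$ imposes at most $\rho$ further conditions. Hence $\dim C_1\ge K-4\rho$.

Let $i$ be a worker outside $I\cup I'$. Subtract from row $i$ of $G$ the combination of rows in $I$ that clears the columns in $J$, and call the result $G'_i$. Every $c\in C_1$ vanishes on $I\cup J\cup J'$, so

$$
c_i=\sum_{k\notin J\cup J'}G'_{ik}\,c_k .
$$

Suppose that $k\notin J\cup J'$ and $i\notin S_k$. Then the pair $(I\cup\{i\},J\cup\{k\})$ is crossing. By maximality its submatrix is singular, which means that $G'_{ik}=0$. So $c_i=G'_{ik}c_k$ if $i\in S_k$, and $c_i=0$ if $i$ lies in no class.

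Define $\epsilon_k$ to be $1$ at $k$, to be $G'_{ik}$ at each worker $i\in S_k\setminus(I\cup I')$, and to be $0$ elsewhere. Then $c=\sum_kc_k\epsilon_k$ for every $c\in C_1$. ∎
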